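\documentclass[oneside,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\leqlr}{\leq_{\mathrm{lr}}}

\title{On the optimal stopping of randomized Gauss--Markov bridges:\\ a short proof by reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
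\maketitle

\begin{abstract}
Azze and D'Auria studied when to stop a Gauss--Markov process whose terminal law is prescribed. Their main result is that the value function is locally Lipschitz before the horizon and that the first entry into the stopping set is optimal. We give a short proof for every terminal law with all exponential moments, a weaker hypothesis than their bound on posterior variances. After Shepp's time change, the problems for all initial conditions are posed on one Brownian motion with random drift, with one family of stopping times. The initial condition appears only in an explicit reward, which can be differentiated. Under the same hypothesis, we deduce the smooth-fit condition before the horizon and recover the likelihood-ratio comparison of value functions and the sufficient conditions for a single boundary.
\end{abstract}
\begin{flushleft}
\small\textbf{Keywords:} Optimal stopping; Brownian bridge; Gauss--Markov processes; change of measure; smooth fit.
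\end{flushleft}

\section{Introduction}

A seller who holds a view on the distribution of a future price can build it into a model by conditioning the price process on its terminal law. Choosing when to sell is then an Optimal Stopping Problem (OSP) for a bridge whose endpoint is learned gradually. The drift of this bridge is nonlinear and may blow up at the horizon, so the usual stability estimates for diffusions do not directly give regularity of the value function.

\cite{Shepp} solved the OSP of a Brownian Bridge (BB) with a known endpoint by changing time to obtain a Brownian Motion (BM), and \cite{ADG} treated Gauss--Markov bridges with a known endpoint. Random endpoints were considered by \cite{Follmer} in the normal case and, mostly numerically, by \cite{Leung}. For the BB with the identity gain and a prior with bounded posterior variances, \citet[Theorem 2.5]{EV} proved optimality of the first entry time and continuity of the value function. They obtained continuity by enclosing the value between those of two truncated problems.

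\cite{AD} passed to Gauss--Markov processes and strengthened continuity to local Lipschitz continuity. We take their Propositions 2--4 (reduction to a BB, optimality of the first entry time, and Lipschitz continuity) as their main theorem. Their argument estimates Wasserstein distances between posteriors, couples two endpoints optimally, and then applies maximal inequalities to differences of bridges, separately in time and in space.

In this paper we replace those steps by one formula, which writes the value function, up to a smooth positive factor, as
\[
p\longmapsto\sup_{\tau\in\cT}\E[F(p,\tau)].
\]
Here $p$ is the initial time--space point, $F$ is explicit, and neither the probability measure nor the family $\cT$ of stopping times depends on $p$. A bound on $\nabla_pF$ finishes the proof. We assume only that the terminal law has all exponential moments, which is the condition for the posterior to be defined at every initial point. The same formula leads to the smooth-fit condition before the horizon, left open in Remark 1 of \cite{AD}.

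The ingredients are known. The representation of a BB with a random endpoint as a time-changed BM with random drift is taken from \citet[Proposition 2.1 and Remark 2.2]{EV}, who follow Shepp. Changing time so that the stopping times do not depend on the initial time is a device of \cite{JLL}. \citet[Propositions 3.1 and 3.2]{DM} used it to prove Lipschitz estimates for a BB with a known endpoint. Viewing a Bayes value as an envelope of functionals linear in the prior goes back at least to \cite{ABG}. Our contribution is to combine these ideas, so that the initial time, the initial position and the posterior are all moved into the reward.

Section~\ref{sec:bridges} sets up the processes, and Section~\ref{sec:osp} reduces the problem to a BB. Section~\ref{sec:analysis} proves the main result, Theorem~\ref{th:main}, and then turns to smooth fit and the comparison of priors. Section~\ref{sec:single} deals with single boundaries, and the Appendix compares our hypothesis with that of Azze and D'Auria.

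\section{Randomized Gauss--Markov bridges}\label{sec:bridges}

\subsection{Gauss--Markov processes and their BM representation}

Let $\alpha$, $\beta$ and $\zeta>0$ be continuous functions on $[0,T]$, let $B$ be a standard BM, and let
\[
\rmd X_t=(\alpha(t)+\beta(t)X_t)\,\rmd t+\zeta(t)\,\rmd B_t,\qquad X_0=x_0.
\]
Put $\varphi(t)=\exp\int_0^t\beta$, $m(t)=\varphi(t)\int_0^t\alpha/\varphi$, $h(t)=\int_0^t\zeta^2/\varphi^2$ and $\sT=h(T)$. Variation of constants gives $X_t=m(t)+\varphi(t)\big(x_0+\int_0^t(\zeta/\varphi)\,\rmd B\big)$, where the stochastic integral is a BM run with the clock $h$. Hence, with $s=h(t)/\sT$,
\begin{equation}\label{eq:G}
X_t=G(s,Y_s),\qquad G(s,y)=a_0(s)+a_1(s)y,
\end{equation}
where $(Y_s)_{s\in[0,1]}$ is a BM started at $y_0=x_0/\sqrt{\sT}$, $a_0(s)=m(t)$ and $a_1(s)=\sqrt{\sT}\varphi(t)>0$. As $h'$ is continuous and positive, $a_0,a_1\in C^1([0,1])$.

\subsection{Conditioning on a terminal law}

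By \eqref{eq:G}, prescribing the law of $X_T$ amounts to prescribing the law $\nu$ of $Y_1$. We do not require $\nu$ to have a density. Write $\phi(\cdot\,;y,v)$ for the normal density with mean $y$ and variance $v$. For $p=(s,y)\in[0,1)\times\R$, set
\begin{equation}\label{eq:ell}
\ell_p(z)=\frac{\phi(z;y,1-s)}{\phi(z;y_0,1)}
=c(p)\exp\Big\{\Big(\frac{y}{1-s}-y_0\Big)z-\frac{s\,z^2}{2(1-s)}\Big\},
\end{equation}
where $c$ is smooth and positive. The posterior of the endpoint given $Y_s=y$ is
\[
\nu_p(\rmd z)=\frac{\ell_p(z)}{\psi(p)}\,\nu(\rmd z),\qquad \psi(p)=\int\ell_p\,\rmd\nu .
\]
Finiteness of $\psi(0,y)$ for all $y$ is equivalent to the following condition, which is in force throughout.

\begin{assumption}[Exponential moments]\label{asm}
For every $\lambda>0$, $\int e^{\lambda|z|}\,\nu(\rmd z)<\infty$.
\end{assumption}

The hypothesis of \cite{AD} is strictly stronger; see the Appendix. Each partial derivative $\partial\ell_p(z)$ in $p$, of any order including zero, is $\ell_p(z)$ times a polynomial in $z$ with coefficients smooth in $p$. Since $s\geq0$ in \eqref{eq:ell}, for each such derivative and each compact $\cR\subset[0,1)\times\R$ there is a constant $C$ with
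\begin{equation}\label{eq:ellbound}
|\partial\ell_p(z)|\leq Ce^{C|z|},\qquad p\in\cR,\ z\in\R.
\end{equation}
In particular, $\psi$ is smooth and positive on $[0,1)\times\R$.

\subsection{Randomized Brownian bridge}

Let $\Pb_p^\nu$ be the law of the BB from $p=(s,y)$ to $(1,z)$, averaged over $z$ with respect to $\nu_p$. The randomized BB has law $\Pb^\nu_{0,y_0}$, and its image under \eqref{eq:G} is the randomized Gauss--Markov bridge.

Let $\Pb_p$ be the law of a BM started at $p$. Up to a time $r<1$, the bridge ending at $z$ has density $\phi(z;Y_r,1-r)/\phi(z;y,1-s)$ with respect to $\Pb_p$. Averaging over $z$ gives
\begin{equation}\label{eq:h}
\frac{\rmd\Pb_p^\nu}{\rmd\Pb_p}\Big|_{\mathcal F_r}=\frac{\psi(r,Y_r)}{\psi(s,y)},\qquad s\leq r<1,
\end{equation}
where $(\mathcal F_r)$ is the filtration of $Y$. Thus the laws $\Pb_p^\nu$ form a Doob $h$-transform of BM. They make $(r,Y_r)$, stopped at $r=1$, a continuous strong Markov process, and $\Pb_{s,y}^\nu$ is the law of the randomized BB after time $s$ given $Y_s=y$.

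\section{The equivalent optimal stopping problems}\label{sec:osp}

Stopping times always refer to the right-continuous natural filtration of the process being stopped. Completing that filtration does not change the values. Define
\[
V(t,x)=\sup_{t\leq\tau\leq T}\E^\nu[X_\tau\mid X_t=x],
\qquad
W(s,y)=\sup_{s\leq\sigma\leq1}\E_{s,y}^\nu[G(\sigma,Y_\sigma)],
\]
with $V(T,x)=x$ and $W(1,y)=G(1,y)$.

\begin{proposition}[Equivalence of the OSPs]\label{pr:equiv}
If $s=h(t)/\sT$ and $x=G(s,y)$, then $V(t,x)=W(s,y)$. A stopping time $\tau$ is optimal for $V(t,x)$ if and only if $h(\tau)/\sT$ is optimal for $W(s,y)$.
\end{proposition}

\begin{proof}
The time change is deterministic and $G(s,\cdot)$ is invertible. So $\tau\mapsto\sigma=h(\tau)/\sT$ is a bijection between the two families of stopping times, and $X_\tau=G(\sigma,Y_\sigma)$.
\end{proof}

The map $(t,x)\mapsto(s,y)$ is a $C^1$ diffeomorphism. Local Lipschitz continuity before the horizon and optimality of the first entry time therefore pass from $W$ to $V$.

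\section{Analysis of the transformed optimal stopping problem}\label{sec:analysis}

\subsection{The value function and the optimal stopping time}

On one probability space, with measure $\Qb$ and expectation $\E$, take $Z$ with law $\nu$ and an independent standard BM $B$. Put
\[
\xi_u=uZ+B_u,\qquad u\geq0,
\]
and let $\cT$ be the family of $[0,\infty]$-valued stopping times of $\xi$. For $p=(s,y)$ with $s<1$, define
\begin{equation}\label{eq:SY}
S_u^p=1-\frac{1-s}{q},\qquad Y_u^p=\frac{y+(1-s)\xi_u}{q},\qquad\text{where } q=1+(1-s)u.
\end{equation}
Their almost sure limits as $u\to\infty$ are $S_\infty^p=1$ and $Y_\infty^p=Z$. Let
\[
M=|Z|+\sup_{u\geq0}\frac{|B_u|}{1+u}.
\]
The supremum is at most $\sup_{u\leq1}|B_u|+\sup_{u\geq1}|B_u|/u$, which is integrable by time inversion, and it is independent of $Z$. Also $|\xi_u|\leq(1+u)M$ and $q\geq\max\{1,(1-s)(1+u)\}$. Therefore
\begin{equation}\label{eq:M}
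\sup_{u}|Y_u^p|\leq|y|+M,\qquad\text{and}\qquad \E\big[e^{C|Z|}(1+M)\big]<\infty\quad\text{for every }C.
\end{equation}

\begin{lemma}[One family of stopping times for all initial conditions]\label{lm:rep}
For every $p\in[0,1)\times\R$,
\begin{equation}\label{eq:rep}
U(p):=\psi(p)W(p)=\sup_{\tau\in\cT}\E[F(p,\tau)],\qquad F(p,u):=\ell_p(Z)\,G(S_u^p,Y_u^p).
\end{equation}
\end{lemma}

\begin{proof}
Under $\rmd\Qb_p=\psi(p)^{-1}\ell_p(Z)\,\rmd\Qb$, the variable $Z$ has law $\nu_p$ and $B$ is still a BM independent of $Z$. The clock $u\mapsto S_u^p$ increases from $s$ to $1$, with inverse $u(r)=\frac1{1-r}-\frac1{1-s}$, and
\[
Y^p_{u(r)}=\frac{1-r}{1-s}\,y+\frac{r-s}{1-s}\,Z+(1-r)B_{u(r)},\qquad s\leq r<1.
\]
The last term is a centered Gaussian process with covariance $(r-s)(1-r')/(1-s)$ for $r\leq r'$, that is, a BB from $(s,0)$ to $(1,0)$. So $(Y^p_{u(r)})_{r\in[s,1]}$ has law $\Pb_p^\nu$ under $\Qb_p$.

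By \eqref{eq:SY}, $Y_u^p$ and $\xi_u$ determine each other. The stopping times of $(Y^p_{u(r)})_{r\in[s,1]}$ are thus exactly the times $S_\tau^p$ with $\tau\in\cT$. The expected gain of such a time under $\Qb_p$ is $\E[F(p,\tau)]/\psi(p)$.
\end{proof}

Introduce the stopping set $\cD=\{(s,y)\in[0,1]\times\R:W(s,y)=G(s,y)\}$, its complement $\cC$, and the entry time $\sigma^*=\inf\{r\geq s:(r,Y_r)\in\cD\}$.

\begin{theorem}[Lipschitz continuity and optimal stopping time]\label{th:main}
Under Assumption~\ref{asm}:
\begin{enumerate}[label=(\textit{\roman*})]
\item $W$ is finite and Lipschitz continuous on every compact subset of $[0,1)\times\R$;
\item $\cD$ is closed, and $W(s,y)=\E_{s,y}^\nu[G(\sigma^*,Y_{\sigma^*})]$ for all $(s,y)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(\textit{i}) It suffices to consider $\cR=[0,1-\varepsilon]\times[-R,R]$. For $u<\infty$, differentiating \eqref{eq:SY} gives $\partial_yS_u^p=0$ and
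\[
\partial_sS_u^p=\frac1{q^2}\leq1,\qquad
\partial_yY_u^p=\frac1q\leq1,\qquad
|\partial_sY_u^p|=\frac{|uy-\xi_u|}{q^2}\leq\frac{R+M}{\varepsilon}.
\]
For $u=\infty$ these derivatives vanish. Since $a_0,a_1\in C^1([0,1])$, the product rule, \eqref{eq:ellbound} and \eqref{eq:M} yield a constant $C$ such that
\[
|F(p,u)|+|\nabla_pF(p,u)|\leq H:=Ce^{C|Z|}(1+M),\qquad p\in\cR,\ u\in[0,\infty],
\]
and $\E[H]<\infty$. By Lemma~\ref{lm:rep} and the mean value theorem, $U$ is bounded on $\cR$ and
\[
|U(p)-U(p')|\leq\sup_{\tau\in\cT}\E|F(p,\tau)-F(p',\tau)|\leq\E[H]\,|p-p'|,\qquad p,p'\in\cR.
\]
As $\psi$ is smooth and positive, $W=U/\psi$ is Lipschitz on $\cR$.

(\textit{ii}) We use the basic existence result for finite-horizon OSPs \citep[Corollary 2.9 and Remark 2.10]{PS}. For a continuous strong Markov process, it states that the first entry into the set where value equals gain is optimal, provided that the gain is continuous, the supremum of its modulus along the path is integrable from every starting point, and the value function is lower semicontinuous.

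Here $\E_p^\nu[\sup_r|G(r,Y_r)|]\leq\E[H]/\psi(p)<\infty$. The function $W-G$ is nonnegative, continuous for $s<1$ by (\textit{i}), and zero for $s=1$. It is therefore lower semicontinuous on $[0,1]\times\R$. So $\cD$ is closed and the quoted result applies.
\end{proof}

This completes the proof of the main theorem. The rest of the paper is not needed for it.

\begin{remark}
The last display of part (\textit{i}) requires both suprema to range over the same family. This is delicate if one couples two bridges through common noise and different random endpoints, as \cite{AD} do. The difference of such bridges reveals the difference of their endpoints immediately, so a stopping time of one need not be a stopping time of the other. In \eqref{eq:rep} the endpoint is reweighted rather than moved, and the filtration never changes.
\end{remark}

\subsection{The free-boundary problem}

By \eqref{eq:h} and Girsanov's theorem, under $\Pb_p^\nu$ there is a BM $B^\nu$ such that, for $r\in[s,1)$,
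\begin{equation}\label{eq:sde}
\rmd Y_r=\mu^\nu(r,Y_r)\,\rmd r+\rmd B^\nu_r,\qquad
\mu^\nu(s,y)=\partial_y\ln\psi(s,y)=\frac{\int z\,\nu_{s,y}(\rmd z)-y}{1-s}.
\end{equation}
The first assertion below is Proposition 5 of \cite{AD} and has the standard proof. For smooth fit we bound second differences from both sides, in the spirit of the regularity theory for American options in \cite{JLL}. No information on the shape of $\cD$ is used.

\begin{proposition}[Free-boundary problem and smooth fit]\label{pr:fbp}
Under Assumption~\ref{asm}, $W\in C^{1,2}(\cC)$ and $\partial_sW+\mu^\nu\partial_yW+\frac12\partial_{yy}W=0$ on $\cC$. Moreover, $\partial_yW$ exists and is continuous on $[0,1)\times\R$, and $\partial_yW=\partial_yG$ at every point of $\cD$ with $s<1$.
\end{proposition}

\begin{proof}
Let $\rho\geq s$ be a stopping time bounded away from $1$. By Theorem~\ref{th:main} and the strong Markov property, $\E_p^\nu[W(\rho,Y_\rho)]$ is the expected gain of the first entry into $\cD$ from time $\rho$ on. With \eqref{eq:h}, this gives the following relation for ordinary BM:
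\begin{equation}\label{eq:dp}
U(p)\geq\E_p[U(\rho,Y_\rho)],\qquad\text{with equality if }\rho\leq\sigma^*.
\end{equation}
On a closed rectangle in $\cC$, solve $\partial_sf+\frac12\partial_{yy}f=0$ with the continuous data $U$ on the lateral and terminal sides. It\^o's formula and \eqref{eq:dp} at the exit time show that $f=U$. Since $\psi$ solves the same heat equation, the equation for $W=U/\psi$ follows.

Now fix a compact rectangle $\cR\subset[0,1)\times\R$. Enlarge it by some $\eta>0$, forward in time and both ways in space, staying within $[0,1)\times\R$. For $p=(s,y)\in\cR$ and $0<\delta<\eta$, put
\[
\Delta=U(s,y+\delta)+U(s,y-\delta)-2U(s,y).
\]
We claim that $|\Delta|\leq K\delta^2$, with $K$ independent of $p$ and $\delta$.

Since $G(S_u^p,Y_u^p)$ is affine in $y$, \eqref{eq:ellbound} and \eqref{eq:M} bound $|\partial_{yy}F|$ on the enlarged rectangle, uniformly in $u$, by an integrable variable $H'$. Hence
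\[
U(s,y+\delta)+U(s,y-\delta)\geq2\E[F(p,\tau)]-\E[H']\delta^2\qquad\text{for all }\tau\in\cT,
\]
and so $\Delta\geq-\E[H']\delta^2$.

For the upper bound, let $\theta$ be the exit time of $B$ from $(-\delta,\delta)$, so that $\E[\theta]=\delta^2$, and let $\theta'=\theta\wedge\eta$. Then $|B_\theta-B_{\theta'}|\leq2\delta\mathbf 1_{\{\theta>\eta\}}\leq2\theta$. If $L$ is a Lipschitz constant for $U$ on the enlarged rectangle, \eqref{eq:dp} gives
\[
U(p)\geq\E[U(s+\theta',y+B_{\theta'})]\geq\E[U(s,y+B_\theta)]-3L\,\E[\theta]=U(p)+\tfrac12\Delta-3L\delta^2.
\]
This proves the claim.

Consequently, on $\cR$ the function $U+Ky^2/2$ is convex in $y$ and $U-Ky^2/2$ is concave in $y$. So $\partial_yU$ exists and is locally Lipschitz in $y$, locally uniformly in $s$. It is then a locally uniform limit of continuous difference quotients, and hence jointly continuous. The same holds for $\partial_yW$. Finally, at a point of $\cD$ with $s<1$, the differentiable function $(W-G)(s,\cdot)\geq0$ attains its minimum.
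\end{proof}

\subsection{Ordering of value functions}

For completeness we also prove the comparison result of \citet[Proposition 6]{AD}. We follow their route, which is to order the drifts.

Since $\mu^\nu$ is smooth, \eqref{eq:sde} has pathwise uniqueness. By the Yamada--Watanabe theorem (weak existence and pathwise uniqueness imply strong existence; see \citealp[Section 5.3]{KS}), it can be solved with any given BM. The solution has law $\Pb_p^\nu$ and generates the same completed filtration as that BM. So solutions $Y^1,Y^2$ with priors $\nu_1,\nu_2$, started at time $s$ and driven by one BM, have the same stopping times. Their difference $D=Y^2-Y^1$ satisfies, path by path on $[s,1)$, the linear equation
\begin{equation}\label{eq:ode}
D_r'=k_rD_r+(\mu^{\nu_2}-\mu^{\nu_1})(r,Y_r^1),\qquad
k_r=\int_0^1\partial_y\mu^{\nu_2}(r,Y_r^1+vD_r)\,\rmd v.
\end{equation}
We write $\nu_1\leqlr\nu_2$, the likelihood-ratio order, if the signed measure
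\[
\Gamma(\rmd z,\rmd z')=\nu_1(\rmd z)\nu_2(\rmd z')-\nu_2(\rmd z)\nu_1(\rmd z')
\]
is nonnegative on $\{z<z'\}$.

\begin{proposition}[Ordering of value functions]\label{pr:order}
If $\nu_1\leqlr\nu_2$ both satisfy Assumption~\ref{asm}, then the corresponding values and stopping sets satisfy $W_1\leq W_2$ and $\cD_2\subset\cD_1$.
\end{proposition}

\begin{proof}
By \eqref{eq:sde} and symmetrization,
\[
(1-s)\,\psi_1(p)\psi_2(p)\,(\mu^{\nu_2}-\mu^{\nu_1})(p)=\iint_{z<z'}(z'-z)\,\ell_p(z)\ell_p(z')\,\Gamma(\rmd z,\rmd z')\geq0.
\]
Starting from $D_s=0$, equation \eqref{eq:ode} then gives $D\geq0$ on $[s,1)$, and at $r=1$ by continuity. It remains to note that $G$ increases in $y$.
\end{proof}

A law carried by $(-\infty,z^*]$ precedes the point mass at $z^*$ in this order, and a law carried by $[z^*,\infty)$ follows it. In these cases $W$ is bounded above, respectively below, by the value for the known endpoint $z^*$.

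\section{The single boundary case}\label{sec:single}

The next criterion covers the two cases of \citet[Proposition 7]{AD}, in which $a_1$ and $\mu^\nu(s,\cdot)$ are both non-increasing or both non-decreasing. Like their proof and that of \citet[Theorem 3.2]{EV}, ours shows that $W-G$ is monotone in $y$.

\begin{proposition}[Sufficient conditions for a single boundary]\label{pr:single}
Let Assumption~\ref{asm} hold. If $a_1'/a_1+\partial_y\mu^\nu\leq0$ on $[0,1)\times\R$, then $\cD=\{(s,y):y\geq b(s)\}$ for some $b:[0,1]\to[-\infty,\infty]$. If the reverse inequality holds on $[0,1)\times\R$, then $\cD=\{(s,y):y\leq b(s)\}$ for some such $b$.
\end{proposition}

\begin{proof}
Use \eqref{eq:ode} with $\nu_1=\nu_2=\nu$ and starting values $y_1<y_2$. For $r<1$,
\[
G(r,Y_r^2)-G(r,Y_r^1)=a_1(r)D_r=\big(G(s,y_2)-G(s,y_1)\big)\exp\int_s^r\Big(\frac{a_1'(v)}{a_1(v)}+k_v\Big)\rmd v.
\]
In the first case the exponential is at most $1$. Extend the resulting inequality to $r=1$ by continuity, evaluate it at a stopping time, and take expectations and suprema. This gives $(W-G)(s,y_2)\leq(W-G)(s,y_1)$. The closed set of zeros of $(W-G)(s,\cdot)\geq0$ is therefore empty, an upper half-line, or $\R$. In the second case the inequalities are reversed.
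\end{proof}

\begin{corollary}[Strongly log-concave priors]
If $\nu$ has density $f(z)\phi(z;0,1)$ with $f$ log-concave, and $\beta\leq0$, then $\cD=\{(s,y):y\geq b(s)\}$ for some $b:[0,1]\to[-\infty,\infty]$.
\end{corollary}

\begin{proof}
Assumption~\ref{asm} holds because $f$ grows at most exponentially. The function $\psi(s,\cdot)$ is the convolution of a normal density with the log-concave function $f\phi(\cdot\,;0,1)/\phi(\cdot\,;y_0,1)$. Convolution preserves log-concavity \citep{Prekopa}, so $\partial_y\mu^\nu=\partial_{yy}\ln\psi\leq0$. Since $\beta\leq0$ gives $a_1'\leq0$, Proposition~\ref{pr:single} applies.
\end{proof}

\section*{Appendix}

Assumption 1 of \cite{AD} asks that, for each $\varepsilon\in(0,1)$, the variance of $\nu_{s,y}$ be bounded on $(0,1-\varepsilon]\times\R$. The following lemma shows that our results contain that setting.

\begin{lemma}
If the variance of $\nu_{s,y}$ is at most $L$ on $(0,1/2]\times\R$, then Assumption~\ref{asm} holds. The converse fails.
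\end{lemma}

\begin{proof}
Put $\Lambda_\kappa(\lambda)=\ln\int e^{\lambda z-\kappa z^2/2}\,\nu(\rmd z)$. For $\kappa\in(0,1]$, \eqref{eq:ell} shows that $\Lambda_\kappa''(\lambda)$ is the variance of $\nu_{s,y}$ at $s=\kappa/(1+\kappa)$ and $y=(1-s)(\lambda+y_0)$. As $\Lambda_\kappa(0)\leq0$, it follows that
\[
\Lambda_\kappa(\lambda)+\Lambda_\kappa(-\lambda)\leq L\lambda^2.
\]
By monotone convergence this persists at $\kappa=0$, so $\Lambda_0$ is finite. A density proportional to $e^{-|z|^{3/2}}$ satisfies Assumption~\ref{asm} but violates this inequality, because its $\Lambda_0$ grows like $|\lambda|^3$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arrow et~al.(1949)]{ABG}
Arrow, K.~J., Blackwell, D., and Girshick, M.~A. (1949).
Bayes and minimax solutions of sequential decision problems.
\emph{Econometrica}, 17:213--244.

\bibitem[Azze and D'Auria(2025)]{AD}
Azze, A. and D'Auria, B. (2025).
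On the optimal stopping of randomized Gauss--Markov bridges.
arXiv:2505.03636.

\bibitem[Azze et~al.(2025)]{ADG}
Azze, A., D'Auria, B., and Garc\'ia-Portugu\'es, E. (2025).
Optimal stopping of Gauss--Markov bridges.
\emph{Advances in Applied Probability}, 57(1):1--34.

\bibitem[De~Angelis and Milazzo(2020)]{DM}
De~Angelis, T. and Milazzo, A. (2020).
Optimal stopping for the exponential of a Brownian bridge.
\emph{Journal of Applied Probability}, 57(1):361--384. Numbering as in arXiv:1904.00075.

\bibitem[Ekstr\"om and Vaicenavicius(2020)]{EV}
Ekstr\"om, E. and Vaicenavicius, J. (2020).
Optimal stopping of a Brownian bridge with an unknown pinning point.
\emph{Stochastic Processes and their Applications}, 130(2):806--823. Numbering as in arXiv:1705.00369.

\bibitem[F\"ollmer(1972)]{Follmer}
F\"ollmer, H. (1972).
Optimal stopping of constrained Brownian motion.
\emph{Journal of Applied Probability}, 9(3):557--571.

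\bibitem[Jaillet et~al.(1990)]{JLL}
Jaillet, P., Lamberton, D., and Lapeyre, B. (1990).
Variational inequalities and the pricing of American options.
\emph{Acta Applicandae Mathematicae}, 21:263--289.

\bibitem[Karatzas and Shreve(1991)]{KS}
Karatzas, I. and Shreve, S.~E. (1991).
\emph{Brownian Motion and Stochastic Calculus}, 2nd edition. Springer.

\bibitem[Leung et~al.(2018)]{Leung}
Leung, T., Li, J., and Li, X. (2018).
Optimal timing to trade along a randomized Brownian bridge.
\emph{International Journal of Financial Studies}, 6(3):75.

\bibitem[Peskir and Shiryaev(2006)]{PS}
Peskir, G. and Shiryaev, A. (2006).
\emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser.

\bibitem[Pr\'ekopa(1973)]{Prekopa}
Pr\'ekopa, A. (1973).
On logarithmic concave measures and functions.
\emph{Acta Scientiarum Mathematicarum (Szeged)}, 34:335--343.

\bibitem[Shepp(1969)]{Shepp}
Shepp, L.~A. (1969).
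Explicit solutions to some problems of optimal stopping.
\emph{Annals of Mathematical Statistics}, 40(3):993--1010.

\end{thebibliography}

\end{document}
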